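# A MIDPOINT PROOF OF THE FLOW LIMIT OF FRACTIONAL INTERPOLANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fractional Brownian motion (fBM) becomes a straight line with Gaussian slope as its Hurst index $H$ tends to one. The main theorem on *Generative Fractional Interpolants (GFI)* extends this limit to linear equations driven by fBM, and so connects diffusion models with flow matching. Its existing proof uses tightness in path space, a fractional Sobolev embedding and uniform integrability. We replace these steps by the parallelogram law and one geometric series: at every scale, the midpoint of an fBM path deviates from its chord by a Gaussian variable whose variance carries the factor $4^{1-H}-1$. The proof recovers all conclusions of the theorem under the same hypotheses. It also gives the convergence rate $\sqrt{1-H}$, which is sharp.

## 1 INTRODUCTION

Diffusion models corrupt data along the solution of a stochastic differential equation (Song et al., 2021), whereas flow matching joins data to noise by a line segment (Lipman et al., 2023). Anonymous (2026) obtains both from one family of linear equations driven by fBM $B^H$. The choice $H=1/2$ gives a diffusion. Theorem 1 of that work, on stability under endpoint collapse, shows that the solution converges in path space to that of a random ordinary differential equation as $H\uparrow1$. Its Theorem 2 specializes this to the segments of flow matching.

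The difficulty in both theorems is to show that

$$D_H:=\sup_{t\in[0,1]}|B^H_t-tB^H_1| \tag{1}$$

tends to zero in every $L^p$ with $p<\infty$. The original argument first proves weak convergence of $B^H$ by compactness and deduces that $D_H\to0$ in probability. It then needs a separate regularity estimate to reach $L^p$.

We estimate $D_H$ directly. The line $t\mapsto tB^H_1$ is the coarsest dyadic interpolation of $B^H$, so $D_H$ is at most the sum of the corrections made by all later refinements. These corrections are second differences of $B^H$. Unlike increments, second differences vanish as $H\uparrow1$, so a single estimate gives both smallness and integrability. Our contributions are:

- We give a short, self-contained proof of Theorems 1 and 2 of Anonymous (2026). It uses no tightness criterion, embedding theorem or uniform integrability, and no inequality for Gaussian suprema.
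- We show by the same computation that every $L^p$ norm of $D_H$, $1\le p<\infty$, has exact order $\sqrt{1-H}$. This makes both theorems quantitative.

## 2 RELATED WORK

**Limits in the Hurst index.** Kwossek et al. (2025) review how fBM-driven equations depend on $H$. Slaoui & Tudor (2019) prove limits in law as $H\to1$ for Wiener integrals and Ornstein–Uhlenbeck processes driven by Hermite processes, a class that contains fBM. They take the weak convergence of the driving process as an input. The only earlier proof we know of the full statement, with $H$-dependent coefficients and all moments of the uniform error, is that of Anonymous (2026). We keep its integration-by-parts reduction to $D_H$, which we reprove in Sec. A.2. One could also estimate $D_H$ with general chaining or Gaussian comparison theorems, of the kind used for maxima of fBM by Borovkov et al. (2017). That route requires an estimate for the increments of $B^H_t-tB^H_1$ in addition to the quoted theorem. Ours requires neither.

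**Midpoint displacement.** Our tools are classical. Expanding a random path in its midpoint displacements is the construction of Brownian motion due to Lévy (1948) and Ciesielski (1961). Ciesielski et al. (1993) study this expansion for fBM, and the variances of its coefficients are known; see Bayraktar et al. (2023). Bounding a maximum by a sum at each dyadic level is the usual step in the proof of Kolmogorov's continuity criterion. Closest in technique are Chen et al. (2019), who use the same telescoping series to simulate fBM with fixed $H$. They bound the variances at level $n$ by a constant times $2^{-2nH}$ and control the tail of the series. Our observation is that the exact variance makes the *whole* series small as $H\uparrow1$, and that the flow limit needs no other probabilistic estimate.

## 3 PRELIMINARIES

We write $\|\cdot\|_\infty$ for the uniform norm of a function and $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm of a random variable, where $1\le p<\infty$. We set $\kappa_p:=\|N\|_p$ for $N\sim\mathcal N(0,1)$. Weak convergence is denoted by $\Longrightarrow$, and all limits in $H$ are taken as $H\uparrow1$.

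**Definition 1 (Fractional Brownian motion)** *An fBM with Hurst index $H\in(0,1)$ (Mandelbrot & Van Ness, 1968) is a centered Gaussian process $(B^H_t)_{t\in[0,1]}$ with continuous paths, $B^H_0=0$ and*

$$\mathbb E\big[(B^H_t-B^H_s)^2\big]=|t-s|^{2H}. \tag{2}$$

In particular, $B^H_1\sim\mathcal N(0,1)$ for every $H$. Integrals against $B^H$ are understood pathwise, as in Anonymous (2026).

**Definition 2 (Pathwise integral)** *Let $f\in C([0,T])$ have finite total variation $\mathrm{TV}(f)$. For $b\in C([0,T])$ with $b(0)=0$, set*

$$\mathcal I_f(b)(t):=f(t)b(t)-\int_0^t b(s)\,df(s),\qquad t\in[0,T].$$

The function $\mathcal I_f(b)$ is continuous and depends linearly on $b$. Bounding its two terms, and integrating by parts, gives respectively

$$\|\mathcal I_f(b)\|_\infty\le\big(\|f\|_\infty+\mathrm{TV}(f)\big)\|b\|_\infty, \tag{3}$$

$$\mathcal I_f(b)(t)=\int_0^t f(s)b'(s)\,ds\qquad\text{if $b$ is piecewise linear.} \tag{4}$$

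**Weak convergence.** We use one standard fact. Probability measures on a separable metric space converge weakly to a given probability measure if and only if the integrals of every bounded Lipschitz function converge to its integral under that measure (Dudley, 2002, Theorem 11.3.3).

## 4 FROM DIFFUSION TO FLOW VIA MIDPOINTS

This section states the results. Complete proofs are in Sec. A.

**The driving noise.** The size of $D_H$ is governed by

$$\sigma_H:=\tfrac12\sqrt{4^{1-H}-1},\qquad\text{which satisfies}\qquad \sigma_H^2\sim\tfrac{\log 2}{2}\,(1-H).$$

**Proposition 1 (Distance of fBM from its chord)** *For $H\in(0,1)$ and $p>1/H$,*

$$\kappa_p\sigma_H\;\le\;\|D_H\|_p\;\le\;\frac{\kappa_p\sigma_H}{1-2^{1/p-H}}. \tag{5}$$

*For every fixed $p\ge1$, the norm $\|D_H\|_p$ has exact order $\sqrt{1-H}$ as $H\uparrow1$.*

**General forward dynamics.** The next statement is Theorem 1 of Anonymous (2026), with a rate added in part (ii).

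**Theorem 1 (Flow limit of the forward process)** *Let $T\in(0,1]$, $H_0\in(0,1)$ and $\mu,q\in L^1([0,T])$, and put $\Phi(t):=\exp\int_0^t\mu(s)\,ds$. Suppose that the functions $q_H\in C([0,T])$ satisfy*

$$M:=\sup_{H\in[H_0,1)}\big(\|q_H\|_\infty+\mathrm{TV}(q_H)\big)<\infty,\qquad \varepsilon_H:=\int_0^T|q_H-q|\,ds\longrightarrow0.$$

*Let $X_0$ be any real random variable independent of $B^H$, and let $Z\sim\mathcal N(0,1)$ be independent of $X_0$. On $[0,T]$, define*

$$\begin{aligned}
X^H_t&:=\Phi(t)\big(X_0+\mathcal I_{q_H}(B^H)(t)\big),\\
\widehat X^H_t&:=\Phi(t)\Big(X_0+B^H_1\int_0^tq\,ds\Big),\\
X^\star_t&:=\Phi(t)\Big(X_0+Z\int_0^tq\,ds\Big).
\end{aligned}$$

*Then the following hold.*

*(i) With $D_{H,T}:=\sup_{t\le T}|B^H_t-tB^H_1|$, every path satisfies*

$$\|X^H-\widehat X^H\|_\infty\le\|\Phi\|_\infty\big(M\,D_{H,T}+\varepsilon_H|B^H_1|\big).$$

*(ii) The error $\|X^H-\widehat X^H\|_\infty$ tends to zero in probability and in $L^p$ for every finite $p\ge1$. More precisely,*

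$$\big\|\,\|X^H-\widehat X^H\|_\infty\big\|_p=O\big(\sqrt{1-H}+\varepsilon_H\big).$$

*(iii) $(X^H,B^H_1)\Longrightarrow(X^\star,Z)$ in $C([0,T])\times\mathbb R$.*

*(iv) With $g_H:=\Phi q_H$, the process $X^H$ is the unique continuous solution of $dX_t=\mu(t)X_t\,dt+g_H(t)\,dB^H_t$ started at $X_0$, in the sense that*

$$X_t=X_0+\int_0^t\mu(s)X_s\,ds+\mathcal I_{g_H}(B^H)(t). \tag{6}$$

No moment of $X_0$ is assumed. If the processes are coupled so that $B^H_1=Z$ for all $H$, then $\widehat X^H=X^\star$, and (ii) is convergence to $X^\star$ itself.

Taking $q_H=q$ covers equations with fixed coefficients, including the variance preserving schedule. Taking also $T=1$, $\mu=0$, $q=1$ and $X_0=0$ gives $(B^H,B^H_1)\Longrightarrow((tZ)_{t\le1},Z)$. In this last case the error in (ii) equals $D_H$, so the rate $\sqrt{1-H}$ cannot be improved in general.

**Flow matching dynamics.** Let $\mathrm B$ be the beta function. For $H\in(1/2,1)$ and $t\in[0,1)$, the canonical coefficient of Anonymous (2026) is

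$$q_H(t):=c_H\,t^{1-H}(1-t)^{-H-1},\qquad c_H:=\big(H(2H-1)\,\mathrm B(2-H,2H-1)\big)^{-1/2}. \tag{7}$$

The following is Theorem 2 of that work, again with a rate.

**Theorem 2 (Straight-line limit)** *Let $T\in(0,1)$, let $X_0$ and $Z$ be as in Theorem 1, and let $q_H$ be given by Eq. (7). Define*

$$X^H_t:=(1-t)\big(X_0+\mathcal I_{q_H}(B^H)(t)\big),\qquad \widehat X^H_t:=(1-t)X_0+tB^H_1,\qquad X^\star_t:=(1-t)X_0+tZ.$$

*Then $\sup_{t\le T}|X^H_t-\widehat X^H_t|$ tends to zero in probability, and its $L^p$ norm is $O(\sqrt{1-H})$ for every finite $p\ge1$. Moreover, $(X^H,B^H_1)\Longrightarrow(X^\star,Z)$ in $C([0,T])\times\mathbb R$. The paths $\widehat X^H$ and $X^\star$ are the unique solutions on $[0,1)$ of*

$$x'(t)=\frac{z-x(t)}{1-t},\qquad x(0)=X_0, \tag{8}$$

*for $z=B^H_1$ and $z=Z$, respectively.*

The condition $T<1$ belongs to the original theorem, and Proposition 12 of Anonymous (2026) shows that it cannot be dropped. Proposition 3 in the main text of that work announces a version on all of $[0,1]$. We follow the precise form given in its appendix.

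## 5 CONCLUSION

The flow limit of GFI follows from the variance of a single midpoint displacement, summed over dyadic scales. Tab. 1 lists the steps that this replaces.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| $B^H\Longrightarrow(tZ)_t$ | Finite-dimensional limits and Kolmogorov–Chentsov tightness | Not needed; follows afterwards |
| $D_H\to0$ in probability | Continuous mapping theorem | Not needed; follows afterwards |
| Uniform moment bound | Increment bound for the bridge and fractional Sobolev embedding | Not needed; follows afterwards |
| $D_H\to0$ in $L^p$ | Uniform integrability and Vitali's theorem | Parallelogram law and a geometric series |
| Reduction to $D_H$ | Integration by parts | The same |
| Weak limit of $X^H$ | Equality in law and Slutsky's theorem | The same idea, with Lipschitz test functions |
| Rate | None given | $\sqrt{1-H}$, sharp |

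**Limitations and future work.** Like the original theorems, our results concern the forward process driven by exact fBM. They do not cover its Markovian approximation or the learned reverse process. A bound on the midpoint displacements of the approximation error would be a natural way to treat the former.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

# APPENDIX

## A MATHEMATICAL DETAILS OF THE FLOW LIMIT

### A.1 DISTANCE OF fBM FROM ITS CHORD

*Proof of Prop. 1.* Let $b_n$ be the piecewise linear interpolation of $B^H$ at the points $k2^{-n}$, $0\le k\le2^n$. Then $b_0(t)=tB^H_1$, and $b_n\to B^H$ uniformly because $B^H$ is uniformly continuous.

Let $I=[s,t]$ be one of the $2^n$ intervals of this grid, and let $m$ be its midpoint. On $I$, the function $b_{n+1}-b_n$ is a tent that vanishes at $s$ and $t$ and has signed height

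$$\Delta_I:=B^H_m-\tfrac12(B^H_s+B^H_t)=\tfrac12(U-V),\qquad U:=B^H_m-B^H_s,\quad V:=B^H_t-B^H_m.$$

Telescoping therefore gives

$$|\Delta_{[0,1]}|\;\le\; D_H=\|B^H-b_0\|_\infty\;\le\;\sum_{n\ge0}\ \max_{|I|=2^{-n}}|\Delta_I|, \tag{9}$$

where the first inequality is evaluation at time $1/2$. By the parallelogram law and Eq. (2),

$$4\,\mathbb E[\Delta_I^2]=2\,\mathbb E[U^2]+2\,\mathbb E[V^2]-\mathbb E[(U+V)^2]=\big(4^{1-H}-1\big)|I|^{2H}.$$

Since $\Delta_I$ is centered Gaussian, $\|\Delta_I\|_p=\kappa_p\sigma_H2^{-nH}$. Take $L^p$ norms in Eq. (9) and use $\max_I|\Delta_I|^p\le\sum_I|\Delta_I|^p$ at each level. For every $p\ge1$, this yields

$$\kappa_p\sigma_H\;\le\;\|D_H\|_p\;\le\;\kappa_p\sigma_H\sum_{n\ge0}2^{n/p}\,2^{-nH}.$$

For $p>1/H$ this is Eq. (5). For $p\ge2$ and $H\ge3/4$ the series is at most $(1-2^{-1/4})^{-1}$, and for $p<2$ we have $\|D_H\|_p\le\|D_H\|_2$. So $\|D_H\|_p$ has the exact order of $\sigma_H$, which is $\sqrt{1-H}$. □

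### A.2 CONVERGENCE FOR GENERAL COEFFICIENTS

*Proof of Theorem 1.* We keep the interpolations $b_n$ of Sec. A.1, restricted to $[0,T]$.

(i) Eq. (4) gives $\mathcal I_{q_H}(b_0)(t)=B^H_1\int_0^tq_H\,ds$. Hence

$$X^H_t-\widehat X^H_t=\Phi(t)\Big(\mathcal I_{q_H}(B^H-b_0)(t)+B^H_1\int_0^t(q_H-q)\,ds\Big).$$

In absolute value, the first term in the bracket is at most $M\,D_{H,T}$ by Eq. (3), and the second is at most $\varepsilon_H|B^H_1|$.

(ii) By (i) and $D_{H,T}\le D_H$, the $L^p$ norm of the error is at most $\|\Phi\|_\infty(M\|D_H\|_p+\kappa_p\varepsilon_H)$. Prop. 1 gives the rate, and convergence in probability follows.

(iii) By independence, $(X_0,B^H_1)$ and $(X_0,Z)$ have the same law. Hence so do $(\widehat X^H,B^H_1)$ and $(X^\star,Z)$. For every bounded $L$-Lipschitz function $F$ on $C([0,T])\times\mathbb R$, part (ii) then gives

$$\big|\mathbb E F(X^H,B^H_1)-\mathbb E F(X^\star,Z)\big|=\big|\mathbb E\big[F(X^H,B^H_1)-F(\widehat X^H,B^H_1)\big]\big|\le L\,\mathbb E\|X^H-\widehat X^H\|_\infty\longrightarrow0.$$

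(iv) Since $\Phi$ is absolutely continuous, $g_H$ is continuous and has finite variation. By Eq. (4) and the product rule, $x_n:=\Phi\cdot(X_0+\mathcal I_{q_H}(b_n))$ is absolutely continuous with $x_n'=\mu x_n+g_Hb_n'$ almost everywhere. So $x_n$ satisfies Eq. (6) with $b_n$ in place of $B^H$. By Eq. (3), both sides converge uniformly as $n\to\infty$, which gives Eq. (6) for $X^H$. The difference $w$ of two continuous solutions satisfies $w(t)=\int_0^t\mu w\,ds$. Thus $w/\Phi$ is absolutely continuous with zero derivative and zero initial value, so $w=0$. □

In $\mathbb R^d$, with independent fBM coordinates, parts (i), (ii) and (iv) apply to each coordinate, and the proof of (iii) is unchanged.

### A.3 THE STRAIGHT-LINE LIMIT

*Proof of Theorem 2.* We apply Theorem 1 with $H_0=3/4$, $\mu(t)=-(1-t)^{-1}$ and $q(t)=(1-t)^{-2}$. Then $\Phi(t)=1-t$ and $\Phi(t)\int_0^tq\,ds=t$, so the three processes are those of Theorem 2. It remains to bound $M$ and $\varepsilon_H$.

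The formula for $c_H$ is smooth in $H$ on a neighborhood of $[3/4,1]$ and equals $1$ at $H=1$. So $c_H$ is bounded on $[3/4,1]$, and $c_H=1+O(1-H)$. Eq. (7) can be written as

$$q_H(t)=c_H\,\big(t(1-t)\big)^{1-H}\,q(t).$$

By Eq. (7), $q_H$ is continuous and increases from $q_H(0)=0$. Hence

$$\|q_H\|_\infty+\mathrm{TV}(q_H)=2q_H(T)\le2c_H\,q(T),$$

and $M<\infty$. For $x\in(0,1]$ we have

$$|c_Hx^{1-H}-1|\le|c_H-1|+1-x^{1-H}\le|c_H-1|+(1-H)\log(1/x).$$

Put $x=t(1-t)$, and use $q\le q(T)$ on $[0,T]$ together with $\int_0^1\log\frac1{t(1-t)}\,dt=2$. This gives

$$\varepsilon_H\le q(T)\big(|c_H-1|+2(1-H)\big)=O(1-H).$$

Parts (ii) and (iii) of Theorem 1 now give all the convergence claims.

Finally, the differential equation in Eq. (8) says exactly that $(x(t)-z)/(1-t)$ has zero derivative. Its only solution with $x(0)=X_0$ is therefore $x(t)=(1-t)X_0+tz$. □
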